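# Untruncated flexible conjugate gradients: sharp bounds for every eigenvalue distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the untruncated flexible conjugate gradient method in exact arithmetic, assuming that step $i$ applies a symmetric positive definite reference preconditioner with relative error at most $\varepsilon_i<1$. We prove that the iterates are those of ordinary conjugate gradients with one fixed preconditioner, whose log-determinant divergence from the reference one is at most $-\sum_i\ln(1-\varepsilon_i^2)$. A converse also holds. This determines the exact worst-case error for every spectrum, every number of steps, and every bound on this sum. We deduce explicit iteration counts in terms of an effective condition number, valid for any tolerance below one. In these counts, small isolated eigenvalues enter logarithmically and large ones only through their number. We also obtain a sharp extension of Kaporin's superlinear residual bound to inexact preconditioning.

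**Key words.** conjugate gradients, variable preconditioning, inner–outer iterations, superlinear convergence

**AMS subject classifications.** 65F10, 65F08

## 1. Introduction

Consider a symmetric positive definite (SPD) $n\times n$ system

$$A\mathbf u=\mathbf b \tag{1.1}$$

and an SPD preconditioner $B$. The speed of the conjugate gradient (CG) method depends on the whole spectrum of $B^{-1}A$, and not only on its condition number $\kappa$. In particular, a few isolated eigenvalues merely delay the convergence [2, 18].

When systems with $B$ are solved by inner iterations, $B^{-1}$ is replaced by a possibly nonlinear mapping $\mathcal B$, accurate up to a relative error $\varepsilon$. The flexible CG (FCG) method [1, 3, 16] copes with this by orthogonalizing the search directions explicitly. One would then like to know how much of the spectral theory of CG survives.

The main theorem of Notay [16, Theorem 3.1] concerns a single step. It gives the steepest descent factor, with $\kappa$ replaced by

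$$\kappa\,\frac{1+\varepsilon}{1-\varepsilon}\,\frac{(1+\varepsilon^2)^2}{1-\varepsilon^2}. \tag{1.2}$$

It follows from the cone argument of Knyazev and Lashuk [14] that the last fraction can be dropped; see also [5]. It is shown in [14], too, that FCG can be as slow as steepest descent if one only assumes a bound on the condition number at each step. Golub and Ye [7] obtain a two-step estimate for small $\varepsilon$.

These estimates see the spectrum only through $\kappa$. The same is true of the results on accelerated gradient methods with relative errors in [19] and [17, Table 72]. The latter reports a count of order $\sqrt{\kappa/(1-\varepsilon)}+\varepsilon^2\kappa/(1-\varepsilon)$, up to a logarithmic factor. For flexible GMRES, Güttel and Nyman give a sharp bound when the reference preconditioner is $A$ itself [10], and a field-of-values bound otherwise [11].

Isolated eigenvalues are addressed in [16, Theorem 4.1], by means of an equivalent nonsymmetric operator. Its eigenvalues lie in disks whose radius is proportional to the *largest* eigenvalue and grows with the number of steps. This is insufficient for realistic tolerances, and the iteration count proposed for such problems, [16, (5.2)], is presented there as a heuristic.

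Here we replace the one-step theorem by a multistep bound that uses the whole spectrum. After some preliminaries in section 2, we show in section 3 that untruncated FCG coincides with CG for a fixed SPD preconditioner close to $B$. In section 4, we deduce the exact worst-case error after $k$ steps, given the spectrum and a lower bound on $\prod_{i<k}(1-\varepsilon_i^2)$. Section 5 gives explicit bounds for isolated and for clustered eigenvalues, together with examples of sharpness. Conclusions are drawn in section 6.

Several ideas are borrowed. Viewing a perturbed process as an exact one for nearby data is the approach of Greenbaum [9]. Equivalent fixed operators for flexible methods appear in [16, 20], and it is classical that conjugate direction methods can be regarded as preconditioned CG methods [12]. The use of trace and determinant as a measure of distance comes from [4, 13]. What we add is the exact relation between this distance and the inner tolerances, and its consequences.

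**Notation.** The eigenvalues of $B^{-1}A$ are $\lambda_1\le\dots\le\lambda_n$. We write $\lambda=(\lambda_1,\dots,\lambda_n)$ and $\kappa=\lambda_n/\lambda_1$. For SPD $M$, $\|\mathbf v\|_M^2=(\mathbf v,M\mathbf v)$, and $\|\cdot\|$ is the Euclidean norm. We set

$$\psi(x)=x-1-\ln x\qquad(x>0).$$

This function decreases on $(0,1]$, vanishes at $1$, and increases on $[1,\infty)$, where $\psi(x)/x$ also increases. For a matrix $M$ with positive eigenvalues $x_j$,

$$D(M)=\operatorname{tr}M-n-\ln\det M=\sum_j\psi(x_j).$$

## 2. Algorithm and basic properties

**Algorithm 2.1 (FCG).** Given $\mathbf u_0\neq\mathbf u$, set $\mathbf r_0=\mathbf b-A\mathbf u_0$ and, for $i=0,1,\dots$,

$$\begin{aligned}
\mathbf w_i&=\mathcal B(\mathbf r_i),&
\mathbf d_i&=\mathbf w_i-\sum_{j=i-m_i}^{i-1}\frac{(\mathbf w_i,A\mathbf d_j)}{(\mathbf d_j,A\mathbf d_j)}\,\mathbf d_j,\\
\mathbf u_{i+1}&=\mathbf u_i+\frac{(\mathbf d_i,\mathbf r_i)}{(\mathbf d_i,A\mathbf d_i)}\,\mathbf d_i,\qquad&
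\mathbf r_{i+1}&=\mathbf b-A\mathbf u_{i+1}.
\end{aligned}$$

Here $m_0=0$ and $0\le m_{i+1}\le m_i+1$. The method is *untruncated* if $m_i=i$. If a residual vanishes, the process stops and all later iterates are set equal to $\mathbf u$.

Our only assumption on $\mathcal B$ is that of [16]: at each step considered,

$$\|\mathbf w_i-B^{-1}\mathbf r_i\|_B\le\varepsilon_i\|B^{-1}\mathbf r_i\|_B,\qquad 0\le\varepsilon_i<1. \tag{2.1}$$

The *accumulated inexactness* after $k$ steps is

$$\eta_k=-\sum_{i=0}^{k-1}\ln(1-\varepsilon_i^2). \tag{2.2}$$

In the proofs we may take $B=I$. Indeed, it suffices to replace $A$ by $B^{-1/2}AB^{-1/2}$, to multiply residuals by $B^{-1/2}$, and to multiply iterates and directions by $B^{1/2}$. Squaring (2.1) then gives $2(\mathbf w_i,\mathbf r_i)\ge\|\mathbf w_i\|^2+(1-\varepsilon_i^2)\|\mathbf r_i\|^2$, whence

$$(\mathbf w_i,\mathbf r_i)\ge\sqrt{1-\varepsilon_i^2}\,\|\mathbf w_i\|\,\|\mathbf r_i\|>0. \tag{2.3}$$

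Recall from [16, section 2] that $\mathbf d_{i-m_i},\dots,\mathbf d_i$ are mutually $A$-orthogonal, and that all are orthogonal to $\mathbf r_{i+1}$. Thus $(\mathbf d_i,\mathbf r_i)=(\mathbf w_i,\mathbf r_i)>0$, so there is no breakdown and the $A$-norm of the error decreases strictly.

Without truncation, $\mathbf u_j$ is the unique vector such that

$$\mathbf u_j-\mathbf u_0\in V_j,\qquad \mathbf r_j\perp V_j,\qquad\text{where } V_j=\operatorname{span}\{\mathbf w_0,\dots,\mathbf w_{j-1}\}. \tag{2.4}$$

If $\mathcal B$ is a fixed SPD matrix, this is preconditioned CG.

Suppose that $k$ untruncated steps have been executed. Call an orthonormal basis $\mathbf z_0,\dots,\mathbf z_{n-1}$ *adapted* if its first $j$ vectors span $V_j$ for all $j\le k$. Since $\mathbf w_i\in V_{i+1}$ and $\mathbf r_i\perp V_i$, we then have $(\mathbf w_i,\mathbf r_i)=(\mathbf w_i,\mathbf z_i)(\mathbf z_i,\mathbf r_i)$. Hence (2.3) gives

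$$|(\mathbf z_i,\mathbf r_i)|\ge\sqrt{1-\varepsilon_i^2}\,\|\mathbf r_i\|,\qquad i<k. \tag{2.5}$$

**Lemma 2.2.** *Let $\mathbf z_0,\dots,\mathbf z_{n-1}$ be an orthonormal basis. Let $\mathbf y_0,\dots,\mathbf y_{n-1}$ satisfy $(\mathbf z_i,\mathbf y_j)=0$ for $i<j$, and $c_j=|(\mathbf z_j,\mathbf y_j)|/\|\mathbf y_j\|>0$. Then $M=\sum_j\mathbf y_j\mathbf y_j^T$ is SPD,*

$$\operatorname{span}\{M^{-1}\mathbf y_0,\dots,M^{-1}\mathbf y_j\}=\operatorname{span}\{\mathbf z_0,\dots,\mathbf z_j\}\quad\text{for all }j, \tag{2.6}$$

*and*

$$D(M)=\sum_j\psi(\|\mathbf y_j\|^2)-\sum_j\ln c_j^2. \tag{2.7}$$

*Proof.* In matrix form, $Y=ZL$ with $L$ lower triangular and nonsingular, and $M=YY^T$. Hence $M^{-1}Y=ZL^{-T}$, which gives (2.6). Moreover, $\operatorname{tr}M=\sum_j\|\mathbf y_j\|^2$ and $\det M=\prod_jc_j^2\|\mathbf y_j\|^2$, which gives (2.7). ∎

## 3. Equivalent fixed preconditioner

The operator constructed in [16, section 4] reproduces the vectors $\mathbf w_i$. By (2.4), it is enough to reproduce the spaces $V_j$. This extra freedom makes an SPD operator possible.

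**Theorem 3.1.** *Let $A$ and $B$ be SPD, and let $\mathbf b$ and $\mathbf u_0$ be given.*

(i) *For any $k$ steps of untruncated FCG satisfying (2.1), there is an SPD matrix $\widehat B$ with*

$$D(B^{-1}\widehat B)\le\eta_k$$

*such that CG with preconditioner $\widehat B$, started from $\mathbf u_0$, produces the same iterates $\mathbf u_1,\dots,\mathbf u_k$.*

(ii) *Conversely, let $\widehat B$ be any SPD matrix. There is a mapping $\mathcal B$ satisfying (2.1), with $\eta_k\le D(B^{-1}\widehat B)$ for all $k$, for which untruncated FCG produces the iterates of CG with preconditioner $\widehat B$.*

*Proof.* Take $B=I$.

(i) By decreasing $k$ if necessary, we may assume that all $k$ steps are executed. Choose an adapted basis. Put $\mathbf y_j=\mathbf r_j/\|\mathbf r_j\|$ for $j<k$ and $\mathbf y_j=\mathbf z_j$ for $j\ge k$, and let

$$\widehat B=\sum_j\mathbf y_j\mathbf y_j^T.$$

By (2.4) and (2.5), Lemma 2.2 applies, with $c_j^2\ge1-\varepsilon_j^2$ for $j<k$ and $c_j=1$ otherwise. All $\mathbf y_j$ have unit norm, so (2.7) gives $D(\widehat B)\le\eta_k$.

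Suppose that the two methods share the residuals $\mathbf r_0,\dots,\mathbf r_j$, with $j<k$. By (2.6), $\widehat B^{-1}\mathbf r_0,\dots,\widehat B^{-1}\mathbf r_j$ span $V_{j+1}$. By (2.4), the methods then share $\mathbf u_{j+1}$, and (i) follows by induction.

(ii) CG with preconditioner $\widehat B$ has nonzero residuals $\mathbf r_0,\dots,\mathbf r_{m-1}$, for some $m\le n$, and these are mutually $\widehat B^{-1}$-orthogonal. Normalize them and complete them to a $\widehat B^{-1}$-orthonormal basis $\mathbf y_0,\dots,\mathbf y_{n-1}$. Then $\widehat B=YY^T$. Factor $Y=ZL$, with $Z$ orthogonal and $L$ lower triangular, so that Lemma 2.2 applies.

Define $\mathcal B(\mathbf r_j)=(\mathbf z_j,\mathbf r_j)\mathbf z_j$ for $j<m$, and $\mathcal B(\mathbf v)=\mathbf v$ elsewhere. By (2.6), (2.4), and the same induction, FCG with this mapping reproduces the CG iterates. Condition (2.1) holds with $\varepsilon_j^2=1-c_j^2$ for $j<m$, and we set $\varepsilon_j=0$ afterwards. Since $\psi\ge0$, (2.7) gives $\eta_k\le D(\widehat B)$. ∎

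## 4. Convergence analysis

For $\mu\in(0,\infty)^n$, let

$$C_k(\mu)=\min_{\deg P\le k,\ P(0)=1}\ \max_j|P(\mu_j)|.$$

If $\mu$ is the spectrum of the preconditioned matrix, then $C_k(\mu)$ bounds the relative $A$-norm error after $k$ steps of CG. For each $k$, some initial vector attains this bound [8]. Define

$$W_k(\lambda;\eta)=\max\Big\{C_k(\mu)\ :\ \sum_{j=1}^n\psi(\lambda_j/\mu_j)\le\eta\Big\}. \tag{4.1}$$

The maximum exists because the feasible set is compact and $C_k$ is upper semicontinuous. We can now state the main result.

**Theorem 4.1.** *Let $A$ and $B$ be SPD and let $k\ge1$. If the first $k$ steps of untruncated FCG satisfy (2.1), then*

$$\frac{\|\mathbf u-\mathbf u_k\|_A}{\|\mathbf u-\mathbf u_0\|_A}\le W_k(\lambda;\eta_k). \tag{4.2}$$

*Moreover, for every $A$, $B$, $\mathbf b$, $k$, and $\eta\ge0$, there are $\mathbf u_0$ and $\mathcal B$ satisfying (2.1) with $\eta_k\le\eta$ for which the left-hand side equals $W_k(\lambda;\eta)$.*

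*Proof.* Take $\widehat B$ from Theorem 3.1(i), and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\widehat B^{-1}A$. The relative error is at most $C_k(\mu)$. The SPD matrices

$$F=A^{1/2}B^{-1}A^{1/2},\qquad G=A^{-1/2}\widehat BA^{-1/2}$$

have eigenvalues $\lambda_j$ and $1/\mu_j$, respectively, and $FG$ is similar to $B^{-1}\widehat B$.

The trace of a product of two SPD matrices is at least the sum of the products of their eigenvalues taken in opposite orders [15, Chapter 9]. Hence $\operatorname{tr}(FG)\ge\sum_j\lambda_j/\mu_j$, while $\det(FG)=\prod_j\lambda_j/\mu_j$. Therefore

$$\sum_j\psi(\lambda_j/\mu_j)\le D(B^{-1}\widehat B)\le\eta_k,$$

which proves (4.2).

Next, let $\mu$ be a maximizer in (4.1). Write $F=Q\operatorname{diag}(\lambda_j)Q^T$ with $Q$ orthogonal, and set

$$\widehat B=A^{1/2}Q\operatorname{diag}(1/\mu_j)Q^TA^{1/2}.$$

Then $\widehat B^{-1}A$ has spectrum $\mu$, and $D(B^{-1}\widehat B)=\sum_j\psi(\lambda_j/\mu_j)\le\eta$. Choose $\mathbf u_0$ so that CG with $\widehat B$ attains $C_k(\mu)$, and apply Theorem 3.1(ii). ∎

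Inexact preconditioning thus acts as a *relative* perturbation of the eigenvalues, and all the eigenvalues share one budget $\eta_k$. The bound is exact when this budget is prescribed. We do not claim that it is attained for every individually prescribed sequence $\varepsilon_0,\dots,\varepsilon_{k-1}$.

To compare with (1.2), we retain only the extreme eigenvalues.

**Corollary 4.2.** *Let $\bar\varepsilon=\sqrt{1-e^{-\eta}}$, and suppose that $\bar\kappa=\kappa(1+\bar\varepsilon)/(1-\bar\varepsilon)>1$. With $T_k$ the Chebyshev polynomial of degree $k$,*

$$W_k(\lambda;\eta)\le1\Big/T_k\Big(\frac{\bar\kappa+1}{\bar\kappa-1}\Big).$$

*Equality holds for $k=1$ and $n\ge2$.*

*Proof.* Let $\mu$ be feasible, and put $x=\lambda_i/\mu_i$ and $y=\lambda_j/\mu_j$, with $i\ne j$. Since $x+y-2\ge2\ln\frac{x+y}2$,

$$\eta\ge\psi(x)+\psi(y)\ge\ln\frac{(x+y)^2}{4xy}.$$

Thus $|x-y|\le\bar\varepsilon(x+y)$, so that $\mu_j/\mu_i\le\bar\kappa$, and the Chebyshev bound applies. For equality when $k=1$, take $\mu_1=\lambda_1/(1+\bar\varepsilon)$, $\mu_n=\lambda_n/(1-\bar\varepsilon)$, and $\mu_j=\lambda_j$ otherwise. ∎

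The case $k=1$ of Theorem 4.1 is therefore the known optimal form of Notay's bound. That bound also allows truncation, and so does ours over any stretch of steps in which no direction is discarded.

**Corollary 4.3.** *Suppose that $\mathbf r_i\neq0$, that $m_{i+j}=m+j$ for $0\le j<k$, and that these $k$ steps satisfy (2.1). Let $\eta=-\sum_{j=i}^{i+k-1}\ln(1-\varepsilon_j^2)$. Then*

$$\|\mathbf u-\mathbf u_{i+k}\|_A\le W_k(\tilde\lambda;\eta)\,\|\mathbf u-\mathbf u_i\|_A$$

*for some $\tilde\lambda\in(0,\infty)^{n-m}$ with $\lambda_j\le\tilde\lambda_j\le\lambda_{j+m}$.*

*Proof.* Take $B=I$. Let $S=\operatorname{span}\{\mathbf d_{i-m},\dots,\mathbf d_{i-1}\}$, and let the columns of $U$ be an orthonormal basis of $S^\perp$. By Cauchy's interlacing theorem, the eigenvalues $\tilde\lambda_j$ of $\tilde A=(U^TA^{-1}U)^{-1}$ satisfy the stated inequalities.

For $j\le k$, put $V=\operatorname{span}\{\mathbf w_i,\dots,\mathbf w_{i+j-1}\}$. Then $\mathbf r_{i+j}\perp S+V$ and $A^{-1}(\mathbf r_i-\mathbf r_{i+j})\in S+V$. Hence $\mathbf r_{i+j}=U\tilde{\mathbf r}_j$, where

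$$\tilde{\mathbf r}_j\perp U^TV,\qquad \tilde A^{-1}(\tilde{\mathbf r}_0-\tilde{\mathbf r}_j)\in U^TV,\qquad \|\tilde{\mathbf r}_j\|_{\tilde A^{-1}}=\|\mathbf r_{i+j}\|_{A^{-1}}.$$

By (2.4), the $\tilde{\mathbf r}_j$ are the residuals of untruncated FCG for $\tilde A$, with preconditioned residuals $U^T\mathbf w_{i+j}$. Since $\|U^T\mathbf w_{i+j}-\tilde{\mathbf r}_j\|\le\varepsilon_{i+j}\|\tilde{\mathbf r}_j\|$, Theorem 4.1 applies. ∎

This covers every single step, whatever the truncation. It also covers $m_{\max}$ consecutive steps in each cycle of the strategy FCG($m_{\max}$) of [16].

## 5. Superlinear convergence

### 5.1. Isolated extremal eigenvalues

With a fixed tolerance, the budget in (4.1) grows linearly with $k$, so many eigenvalues may leave the main interval. We need a version of the bounds in [2, 18] that allows for this. Its proof uses logarithmic potentials, in the spirit of [6].

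**Lemma 5.1.** *Let $0<\alpha<\beta$ and $0<\delta<1$, and suppose that $\nu$ entries of $\mu$ lie outside $[\alpha,\beta]$. If $C_k(\mu)\ge\delta$, then*

$$k\le\nu+\frac12\sqrt{\frac\beta\alpha}\,\Big(\ln\frac2\delta+\sum_{\mu_j<\alpha}\ln\frac{4\alpha}{\mu_j}\Big).$$

*Proof.* Let $\langle\cdot\rangle$ denote the mean over $\theta\in(0,\pi)$. For real $g$, we have the classical formula

$$\langle\ln|g-\cos\theta|\rangle=\operatorname{arccosh}\big(\max(1,|g|)\big)-\ln2. \tag{5.1}$$

Put

$$\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad g(y)=\frac{2/y-1/\alpha-1/\beta}{1/\alpha-1/\beta},$$

and define $x_\theta\in[\alpha,\beta]$ by $g(x_\theta)=\cos\theta$. Then

$$1-\frac{x_\theta}y=\frac{\cos\theta-g(y)}{\cos\theta-g(\infty)},\qquad\operatorname{arccosh}|g(\infty)|=\ln\frac1\rho.$$

For $y>\beta$, we have $|g(y)|\le|g(\infty)|$. For $y<\alpha$, we have $\operatorname{arccosh}g(y)\le\ln(2g(y))\le\ln(4\alpha/(\rho y))$, because $1-\alpha/\beta=4\rho/(1+\rho)^2\ge\rho$. Thus (5.1) yields

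$$\big\langle\ln|1-x_\theta/y|\big\rangle\le\ln\rho+f(y),\qquad
f(y)=\begin{cases}\ln\big(4\alpha/(\rho y)\big),&0<y<\alpha,\\0,&\alpha\le y\le\beta,\\\ln(1/\rho),&y>\beta.\end{cases} \tag{5.2}$$

Let $P$ attain $C=C_k(\mu)\in[\delta,1]$. Since $C>0$, the vector $\mu$ has more than $k$ distinct entries. By the alternation theorem, $P$ takes the values $\pm C$ alternately at $k+1$ of them, say $y_0<\dots<y_k$. Hence, for $|t|<C$,

$$P(x)-t=(1-t)\prod_{i=1}^k(1-x/\xi_i),\qquad y_{i-1}<\xi_i<y_i.$$

Assign each $\xi_i<\alpha$ to $y_{i-1}$ and each $\xi_i>\beta$ to $y_i$. This assignment is injective and does not decrease $f$, so $\sum_if(\xi_i)\le\sum_jf(\mu_j)$. With (5.2) and $\ln(1-t)\le-t$, we get

$$\langle\ln|P(x_\theta)-t|\rangle\le-t+k\ln\rho+\sum_jf(\mu_j).$$

Set $t=C\cos\theta'$ and average over $\theta'\in(0,\pi)$. The integrand is bounded above, so the two means may be interchanged. By (5.1), the left-hand side is then at least $\ln(C/2)$. Therefore

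$$(k-\nu)\ln\frac1\rho\le\ln\frac2\delta+\sum_{\mu_j<\alpha}\ln\frac{4\alpha}{\mu_j}.$$

The result follows from $\ln(1/\rho)\ge2\sqrt{\alpha/\beta}$. ∎

**Theorem 5.2.** *Let $a>0$ and $\kappa_*\ge1$, and suppose that $B^{-1}A$ has $p$ eigenvalues below $a$ and $q$ eigenvalues above $\kappa_*a$, counted with multiplicity. For $\varepsilon,\delta\in(0,1)$, put*

$$\omega=-\ln(1-\varepsilon^2),\qquad\Lambda=\ln\frac2\delta+\sum_{j=1}^p\ln\frac{4a}{\lambda_j}.$$

*Suppose that $k$ steps of untruncated FCG satisfy (2.1) with $\eta_k\le k\omega$, as is the case when all $\varepsilon_i\le\varepsilon$. If $\|\mathbf u-\mathbf u_k\|_A\ge\delta\|\mathbf u-\mathbf u_0\|_A$, then*

$$k\le2(1+\omega)(p+q)+\max\Big(17\sqrt{\frac{\kappa_*}{1-\varepsilon^2}},\ \frac{89\,\varepsilon^2\kappa_*}{1-\varepsilon^2}\Big)\,\Lambda. \tag{5.3}$$

*If, in addition, $\zeta=(\omega\sqrt{\kappa_*})^{1/3}\le1/4$, then*

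$$k\le\frac{1+2\zeta}{1-\zeta(1+2\zeta)^3}\,\Big(p+q+\tfrac12\sqrt{\kappa_*}\,\Lambda\Big). \tag{5.4}$$

*Proof.* By Theorem 4.1, there is a $\mu$ with $C_k(\mu)\ge\delta$ whose ratios $x_j=\lambda_j/\mu_j$ satisfy $\eta^++\eta^-\le k\omega$, where

$$\eta^+=\sum_{x_j>1}\psi(x_j),\qquad\eta^-=\sum_{x_j<1}\psi(x_j).$$

For $s,t>1$, we apply Lemma 5.1 with $\alpha=a/s$ and $\beta=t\kappa_*a$.

Let $N(t)$ be the number of indices with $x_j<1/t$. If $\lambda_j\in[a,\kappa_*a]$ and $\mu_j\notin[\alpha,\beta]$, then $x_j<1/t$ or $x_j>s$. Hence

$$\nu\le p+q+N(t)+\eta^+/\psi(s).$$

For $\mu_j<\alpha$, write $\ln(4\alpha/\mu_j)=\ln(a/\lambda_j)+\ln(4x_j/s)$. If $x_j\le s$, then $j\le p$, and this quantity is at most $\ln(4a/\lambda_j)$. If $x_j>s$, its first term is nonpositive unless $j\le p$, and its second term satisfies

$$\ln\frac{4x_j}s\le\frac{x_j}s\ln4\le\frac{\psi(x_j)}{\psi(s)}\ln4.$$

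Lemma 5.1 therefore gives

$$k\le p+q+N(t)+\frac{\eta^+}{\psi(s)}+\frac12\sqrt{st\kappa_*}\,\Big(\Lambda+\frac{\eta^+\ln4}{\psi(s)}\Big). \tag{5.5}$$

To prove (5.3), let $T=e^{2+\omega}=e^2/(1-\varepsilon^2)$, and integrate (5.5) over $[e,T]$ with respect to $dt/t$. Since

$$\int_e^TN(t)\,\frac{dt}t\le\sum_j\max(0,-1-\ln x_j)\le\eta^-,$$

we obtain, with $R=\sqrt{sT\kappa_*}$,

$$(1+\omega)k\le(1+\omega)(p+q)+R\Lambda+\eta^-+c\,\eta^+,\qquad c=\frac{1+\omega+R\ln4}{\psi(s)}.$$

Choose $\sqrt s=\max(3,\,6\varepsilon^2\sqrt{T\kappa_*})$. Then $\psi(s)\ge0.6s$ and $R\ge3e^{1+\omega/2}\ge4(1+\omega)$. Using $\omega\le\varepsilon^2/(1-\varepsilon^2)$ in the last step, we find

$$c\le\frac{3R}s\le\frac1{2\varepsilon^2}\le1+\frac1{2\omega}.$$

Thus $\eta^-+c\eta^+\le k\omega+k/2$, and $k\le2(1+\omega)(p+q)+2R\Lambda$. This implies (5.3), since $6e<17$ and $12e^2<89$.

To prove (5.4), take $s=t=1+2\zeta$. Both $\psi(s)$ and $\psi(1/s)$ are at least $(s-1)^2/(2s^2)=2\zeta^2/s^2$. Also, $N(t)\le\eta^-/\psi(1/s)$ and $1+s\sqrt{\kappa_*}\ln2\le2s\sqrt{\kappa_*}$. The terms of (5.5) that involve $N(t)$ or $\eta^+$ therefore sum to at most

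$$k\omega\cdot2s\sqrt{\kappa_*}\cdot\frac{s^2}{2\zeta^2}=k\zeta s^3.$$

Since $\zeta s^3<1$, (5.4) follows. ∎

For $p=1$, $q=0$, and $a=\lambda_2$, the last factor in (5.4) does not exceed the heuristic count [16, (5.2)], rounding aside. That count is thus a true bound, up to a factor $1+o(1)$, when $\varepsilon=o(\kappa_*^{-1/4})$. This condition does not involve the isolated eigenvalues at all.

### 5.2. A slowly converging example

For larger tolerances, the term $\varepsilon^2\kappa_*\Lambda/(1-\varepsilon^2)$ in (5.3) is needed, including the contribution of the small eigenvalues to $\Lambda$.

**Theorem 5.3.** *Let $\varepsilon,\ell,\delta\in(0,1)$, let $p\ge0$ be an integer with $\delta^2\le3^{-p}$, and assume that*

$$\Gamma=\frac{\varepsilon^2(\kappa_*-1)}{16(1-\varepsilon^2)}\ge2.$$

*There is a problem, with spectrum in $[\ell,\kappa_*]$ and at most $p$ eigenvalues below $1$, and there is a mapping $\mathcal B$ satisfying (2.1) with all $\varepsilon_i=\varepsilon$, such that untruncated FCG needs at least*

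$$\Gamma\,\Big(\ln\frac1\delta+p\ln\frac1{\sqrt3\,\ell}\Big)$$

*steps to reduce the relative $A$-norm error to $\delta$.*

*Proof.* Let $\sigma=1-1/\Gamma$, and define $m\ge1$ by $\sigma^m<\ell\le\sigma^{m-1}$. We first prescribe the squared errors $1=E_0>E_1>\dots>E_n=0$. For $L=3^{-1},\dots,3^{-p}$ in turn, the sequence goes from $3L$ to $L$ in $2m$ steps, through the values

$$(2+\sigma^0)L,\ \dots,\ (2+\sigma^{m-1})L,\ \ 2L,\ \ (2-\sigma^{m-1})L,\ \dots,\ (2-\sigma^0)L.$$

It then continues with $E_{2mp+i}=3^{-p}\sigma^i$ up to index $n-1$, where $n$ is large enough that $E_{n-1}\le\delta^2$.

Let $A=I$, and let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the canonical basis. Put $\Delta_j=E_j-E_{j+1}$ and $\mathbf r_j=\sum_{i\ge j}\sqrt{\Delta_i}\,\mathbf e_i$, with $\mathbf r_n=0$. Then

$$\|\mathbf r_j\|^2=E_j,\qquad\|\mathbf r_i-\mathbf r_j\|^2=|E_i-E_j|.$$

Let $\Pi$ be the orthogonal projector onto the span of the $p$ vectors $\mathbf r_j$ that correspond to the middle values $2L$. Define

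$$H=I-(1-\ell)\Pi,\qquad\gamma_j=(\varepsilon^{-2}-1)\|\mathbf r_j\|_H^2,\qquad J=\Big(\sum_{j<n}\gamma_j^{-1}\mathbf r_j\mathbf r_j^T\Big)^{-1},$$

so that $(\mathbf r_i,J\mathbf r_j)$ equals $\gamma_j$ if $i=j$ and vanishes otherwise. Take $B^{-1}=H+J$, $\mathcal B=J$, and $\mathbf u_0=\mathbf u-\mathbf r_0$.

By (2.6), $J\mathbf r_0,\dots,J\mathbf r_{j-1}$ span the same space as $\mathbf e_0,\dots,\mathbf e_{j-1}$. By (2.4), the $\mathbf r_j$ are therefore the FCG residuals. Condition (2.1) holds because $H^{-1}-B$ is positive definite:

$$\|J\mathbf r_j-B^{-1}\mathbf r_j\|_B^2=\|H\mathbf r_j\|_B^2\le\|\mathbf r_j\|_H^2=\varepsilon^2\|\mathbf r_j\|_{B^{-1}}^2.$$

To locate the spectrum, we show that

$$\|\mathbf r_i\|_H^2\le4\Gamma\Delta_j\qquad\text{for }i=j,\,j+1. \tag{5.6}$$

For $j\ge2mp$, this follows from $E_j\le\Gamma\Delta_j$. For a step in the block with parameter $L$, let $h=\max(|E_j-2L|,|E_{j+1}-2L|)$. Then $\ell L\le h\le\Gamma\Delta_j$. Comparing $\mathbf r_i$ with the middle vector of the block gives

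$$\|\mathbf r_i\|_H^2\le\|(I-\Pi)\mathbf r_i\|^2+\ell E_i\le h+3\ell L\le4h,$$

which proves (5.6).

Now let $\mathbf v=\sum_jv_j\mathbf e_j$. Using $\mathbf e_j=(\mathbf r_j-\mathbf r_{j+1})/\sqrt{\Delta_j}$, the $J$-orthogonality of the $\mathbf r_j$, and (5.6), we get

$$(\mathbf v,J\mathbf v)\le2\sum_jv_j^2\,\frac{\gamma_j+\gamma_{j+1}}{\Delta_j}\le16\Gamma(\varepsilon^{-2}-1)\|\mathbf v\|^2=(\kappa_*-1)\|\mathbf v\|^2.$$

The matrix $H$ has $p$ eigenvalues equal to $\ell$ and the others equal to $1$. Hence the spectrum of $B^{-1}A=H+J$ is as stated.

Finally, $E_k\le\delta^2$ requires

$$k\ge2mp+\frac{\ln(3^{-p}\delta^{-2})}{\ln(1/\sigma)}\ge\frac2{\ln(1/\sigma)}\Big(\ln\frac1\delta+p\ln\frac1{\sqrt3\,\ell}\Big),$$

and $\ln(1/\sigma)\le2/\Gamma$. ∎

Suppose in addition that $\kappa_*\ge2$, $\varepsilon^4\kappa_*\ge1-\varepsilon^2$, and $\ell,\delta\le1/4$. Then this lower bound agrees with (5.3), taken with $a=1$, up to an absolute constant factor. In particular, for fixed $\varepsilon$ and large $\kappa_*$, the count [16, (5.2)] is not a worst-case bound, even up to a constant.

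### 5.3. Clustered eigenvalues

Kaporin [13] measures clustering by the number

$$K=\Big(\frac1n\sum_j\lambda_j\Big)^n\Big/\prod_j\lambda_j.$$

For exact preconditioning, he bounds the relative residual in the $B^{-1}$-norm by $(K^{1/k}-1)^{k/2}$. Lemma 2.2 leads to the following extension.

**Theorem 5.4.** *Let $k\ge1$ steps of untruncated FCG satisfy (2.1). Put $\vartheta=\frac1k\sum_{i<k}\arcsin\varepsilon_i$ and $\varphi=\arccos K^{-1/(2k)}$. Then*

$$\frac{\|\mathbf r_k\|_{B^{-1}}}{\|\mathbf r_0\|_{B^{-1}}}\le\sqrt K\,\sin^k\!\big(\min(\vartheta+\varphi,\pi/2)\big). \tag{5.7}$$

*If all $\varepsilon_i=\varepsilon$ and $\varepsilon^2K^{1/k}\le1$, the right-hand side equals*

$$\Big(\varepsilon+\sqrt{(1-\varepsilon^2)(K^{1/k}-1)}\Big)^k.$$

*For every $k\ge1$, $K\ge1$, and constant tolerance $\varepsilon\in[0,1)$, equality holds in (5.7) for some problem with $n=k+1$.*

*Proof.* Take $B=I$ and assume that $\mathbf r_k\ne0$. Complete $\mathbf d_0,\dots,\mathbf d_{k-1}$ to an $A$-orthogonal basis, and orthonormalize it to obtain an adapted basis $\mathbf z_j$. The vectors $\mathbf y_j=\sqrt{n/\operatorname{tr}A}\;A\mathbf d_j/\|\mathbf d_j\|_A$ satisfy the assumptions of Lemma 2.2, with $M=nA/\operatorname{tr}A$ and $D(M)=\ln K$. Writing $c_j=\cos\varphi_j$ with $\varphi_j\in[0,\pi/2)$, we obtain from (2.7)

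$$\prod_{j<k}\cos\varphi_j\ge K^{-1/2}. \tag{5.8}$$

For $j<k$, let $\vartheta_j$ be the acute angle between the lines spanned by $\mathbf r_j$ and $\mathbf z_j$. By (2.5), $\vartheta_j\le\arcsin\varepsilon_j$. The vector $\mathbf r_j-\mathbf r_{j+1}$ is a multiple of $\mathbf y_j$, and it has the same component along $\mathbf z_j$ as $\mathbf r_j$. The triangle inequality for the components orthogonal to $\mathbf z_j$ then gives

$$\|\mathbf r_{j+1}\|\le\|\mathbf r_j\|\cos\vartheta_j\,(\tan\vartheta_j+\tan\varphi_j)=\|\mathbf r_j\|\,\frac{\sin(\vartheta_j+\varphi_j)}{\cos\varphi_j}.$$

Let $\bar\vartheta$ and $\bar\varphi$ be the means of these angles over $j<k$. By (5.8), the arithmetic–geometric mean inequality, and the concavity of the sine on $[0,\pi]$,

$$\|\mathbf r_k\|\le\sqrt K\,\sin^k(\bar\vartheta+\bar\varphi)\,\|\mathbf r_0\|.$$

In the same way, (5.8) implies $\cos^k\bar\varphi\ge K^{-1/2}$, that is, $\bar\varphi\le\varphi$. Since also $\bar\vartheta\le\vartheta$, (5.7) follows.

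For the case of equality, replace $\vartheta$ by $\min(\arcsin\varepsilon,\pi/2-\varphi)$ and put $\tau=\sin(\vartheta+\varphi)/\cos\varphi$. If $\tau=0$, take $A=B=I$. Otherwise, let $\mathbf z_0,\dots,\mathbf z_k$ be an orthonormal basis, set $\mathbf x_k=\mathbf y_k=\mathbf z_k$, and define, for $j=k-1,\dots,0$,

$$\mathbf x_j=\cos\vartheta\,\mathbf z_j+\sin\vartheta\,\mathbf x_{j+1},\qquad\mathbf y_j=\cos\varphi\,\mathbf z_j-\sin\varphi\,\mathbf x_{j+1}.$$

These are unit vectors. Take $B=I$ and $A=\sum_j\mathbf y_j\mathbf y_j^T$. This matrix has trace $k+1$ and determinant $\cos^{2k}\varphi=1/K$, as required.

Let $\mathbf r_j=\tau^j\mathbf x_j$ and $\mathcal B(\mathbf r_j)=(\mathbf z_j,\mathbf r_j)\mathbf z_j$. The relative error in (2.1) is at most $\sin\vartheta\le\varepsilon$. Each difference $\mathbf r_j-\mathbf r_{j+1}$ is a multiple of $\mathbf y_j$. By (2.6), $A^{-1}(\mathbf r_0-\mathbf r_j)$ thus lies in the span of $\mathbf z_0,\dots,\mathbf z_{j-1}$, to which $\mathbf r_j$ is orthogonal. By (2.4), the $\mathbf r_j$ are the FCG residuals. Finally, $\|\mathbf r_k\|/\|\mathbf r_0\|=\tau^k$ is the right-hand side of (5.7). ∎

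As $k$ grows, the guaranteed mean reduction factor tends to $\varepsilon$. This is the factor guaranteed by the ideal reference preconditioner $B=A$.

## 6. Conclusions

In exact arithmetic, untruncated FCG with accumulated inexactness at most $\eta$ generates the same sequences of iterates as CG with the fixed SPD preconditioners satisfying $D(B^{-1}\widehat B)\le\eta$. This identifies its worst case for every spectrum.

It follows that the benefit of isolated or clustered eigenvalues persists for every fixed tolerance below one. To retain an iteration count of order $\sqrt{\kappa_*}\,\Lambda+q$, it suffices that $\varepsilon\le\frac12\kappa_*^{-1/4}$, however large the full condition number may be.

The analysis relies on keeping the earlier search directions. For truncated variants, it applies only to the stretches of steps described in Corollary 4.3.

## References

[1] O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, Cambridge, UK, 1994.

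[2] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[3] O. Axelsson and P. S. Vassilevski, *A black box generalized conjugate gradient solver with inner iterations and variable-step preconditioning*, SIAM J. Matrix Anal. Appl., 12 (1991), pp. 625–644.

[4] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[5] E. de Klerk, F. Glineur, and A. B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett., 11 (2017), pp. 1185–1199.

[6] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[7] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21 (1999), pp. 1305–1320.

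[8] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–194.

[9] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[10] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, arXiv:2604.27971, 2026.

[11] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

[12] M. R. Hestenes, *Conjugate Direction Methods in Optimization*, Springer, New York, 1980.

[13] I. E. Kaporin, *New convergence results and preconditioning strategies for the conjugate gradient method*, Numer. Linear Algebra Appl., 1 (1994), pp. 179–210.

[14] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2008), pp. 1267–1280.

[15] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, New York, 2011.

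[16] Y. Notay, *Flexible conjugate gradients*, SIAM J. Sci. Comput., 22 (2000), pp. 1444–1460.

[17] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, *LongTails: Automated research in optimization*, arXiv:2611.13872, 2026.

[18] A. van der Sluis and H. A. van der Vorst, *The rate of convergence of conjugate gradients*, Numer. Math., 48 (1986), pp. 543–560.

[19] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, and A. Gasnikov, *On solving minimization and min-max problems by first-order methods with relative error in gradients*, arXiv:2503.06628, 2025.

[20] C. Vuik, *New insights in GMRES-like methods with variable preconditioners*, J. Comput. Appl. Math., 61 (1995), pp. 189–204.
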